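\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\vec#1{\boldsymbol{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:\ }

\begin{document}

\title{Asymptotics for penalized additive $B$-spline regression\\ along a single smooth curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies additive regression when the covariates are recorded along one differentiable trajectory, so that the design lies on a curve and has no joint density. The trajectory is a sample path of a stationary Gaussian process of finite smoothness. We prove that a long enough finite piece of it is free of concurvity: simultaneously for all square integrable components, the mean square of an additive function along the curve is at least $1-\eta$ times its mean square under the stationary law. Hence, for any number of covariates and with the time span held fixed, the penalized spline estimator is unique and attains the univariate rate of convergence. The oracle property holds when the span grows, however slowly, and no estimator has it when the span is fixed. The proof also gives a probabilistic construction of monotone expanders of bounded degree.
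\end{abstract}

{\it key words:} Additive model; Backfitting algorithm; Concurvity; Infill asymptotics; Monotone expander; Penalized spline.

\section{Introduction}

In the additive model
$$
y_i=\mu+f_1(x_{i1})+\cdots+f_D(x_{iD})+\varepsilon_i,\qquad i=1,\cdots,n,
$$
only the sum of the components is observed. They can be separated only if the design prevents them from cancelling each other. Exact or approximate cancellation is called concurvity. Buja et al. (1989) showed that it governs the uniqueness of the solution of the backfitting algorithm.

The asymptotic theory excludes concurvity by assumption. Stone (1985) obtained the univariate rate for each component under a joint density bounded away from zero and infinity. The results on backfitting and on the oracle property in Opsomer and Ruppert (1997), Mammen et al. (1999) and Horowitz et al. (2006) use joint densities, at least for pairs of covariates. Design densities also underlie the recent work of Jirak et al. (2026) and Ferrere et al. (2026). Wahl (2014) replaced them by a positive angle between the component spaces, which is the absence of concurvity itself. For time series, Wang and Yang (2007) and Vogt (2012) use mixing conditions, under which the sample contains many nearly independent stretches.

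Penalized splines are due to Eilers and Marx (1996), and their univariate asymptotics were given by Claeskens et al. (2009). Yoshida and Naito (2011), the starting point of this paper, considered $D=2$. They asked whether the backfitting solution is unique, and whether its components behave like independent univariate estimators. Their argument rests on the fact that a joint density spreads the data over all $K^2$ cells formed by the knots, which makes the cross products of the two spline bases small. They also treat the matrix of cross products as a band matrix, which it is not in general, and none of their results is used below.

The covariates in their application are temperature and wind speed. Such quantities vary continuously in time. Recording them more often during a period $[0,T]$ does not fill the square but traces out a curve. If the curve is differentiable, it meets only $O(K)$ of the $K^2$ cells as $K\to\infty$, and it crosses a typical level a finite number of times. It is then not even clear that the components are identified. Along one monotone arc, for example, every function of $x_1$ is a function of $x_2$.

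Our aim is to show that a random curve of finite length can take the place of a joint density. The main result, Theorem \ref{main}, excludes concurvity for all square integrable components at once. Matrix concentration inequalities lose a factor $\log K$ here, and so give nothing when $T$ is fixed and $K\to\infty$. Removing this factor is closely tied to the existence of monotone expanders. These were constructed by Bourgain (2009) and Bourgain and Yehudayoff (2013) from expansion in ${\rm SL}_2(\mathbb{R})$, while a probabilistic argument was lacking (Dvir and Wigderson (2010)). We supply one. Its basis is that a random curve passes close to only $O(v)$ well separated points of any $v\times v$ grid.

Section 2 describes the design and the estimator. Section 3 states the main theorem and derives uniqueness, the rate of convergence and asymptotic normality. Section 4 gives two examples which mark the limits of these results. Section 5 discusses monotone expanders and remaining questions. The Appendix contains all proofs.

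\section{Model setting}

\subsection{Additive spline model along a curve}

Fix $D\ge2$. Let $Z(t)=(Z_1(t),\cdots,Z_D(t))$ be a stationary Gaussian process whose spectral density matrix $S$ satisfies
\begin{equation}\label{spec}
c_0(1+|\omega|)^{-A}I_D\le S(\omega)\le C_0(1+|\omega|)^{-a}I_D,\qquad\omega\in\mathbb{R},
\end{equation}
for some $c_0,C_0>0$ and $3<a\le A<\infty$. The upper bound gives the paths a continuous derivative $\dot Z$. The lower bound says that their smoothness is finite. Any invertible linear transformation of independent Mat\'ern processes with smoothness indices greater than 1 satisfies (\ref{spec}); see Stein (1999) for this class.

We observe $x_i=(x_{i1},\cdots,x_{iD})=Z(t_i)$ at the times $t_i=iT/n$, together with
\begin{equation}\label{model}
y_i=\mu+\sum_{j=1}^Df_j(x_{ij})+\varepsilon_i,\qquad i=1,\cdots,n.
\end{equation}
The errors are i.i.d., independent of $Z$, with mean 0 and variance $\sigma^2\in(0,\infty)$. The components are estimated on a box, from the observations which fall in it. After rescaling, the box is $\cX=[0,1]^D$. We identify the components by $\int_0^1f_j=0$. When we write $f_j\in C^\beta$, the $f_j$ belong to a fixed ball of the H\"older space of order $\beta$ on $[0,1]$ and may depend on $n$.

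Let $\vec B(x)$ be the vector of the $K+p$ $B$-splines of degree $p\ge1$ on $[0,1]$ with equidistant knots of spacing $1/K$. Let $X_j$ be the matrix with rows $\vec B(x_{ij})'$, and $\vec y$ the vector of the $y_i$, for those $i$ with $x_i\in\cX$. The vector $\hat{\vec b}=(\hat{\vec b}_1,\cdots,\hat{\vec b}_D)$ is a minimizer of
\begin{equation}\label{pen}
L(\vec b)=\Big|\vec y-\sum_{j=1}^DX_j\vec b_j\Big|^2+\sum_{j=1}^D\lambda_j\vec b_j'Q_m\vec b_j,
\end{equation}
where $\lambda_j\ge0$, $Q_m=\Delta_m'\Delta_m$, and $\Delta_m$ takes differences of order $m\ge1$. The penalized spline estimator of $f_j$ is
$$
\hat f_j(x)=\vec B(x)'\hat{\vec b}_j-\int_0^1\vec B(z)'\hat{\vec b}_j\,dz .
$$

\subsection{Backfitting algorithm}

From an initial value $\vec b^{(0)}$, stage $\ell$ of the algorithm computes, for $j=1,\cdots,D$ in turn,
$$
\vec b_j^{(\ell)}=(X_j'X_j+\lambda_jQ_m)^{-1}X_j'\Big(\vec y-\sum_{k<j}X_k\vec b_k^{(\ell)}-\sum_{k>j}X_k\vec b_k^{(\ell-1)}\Big).
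$$
The $B$-splines sum to one. Hence $L$ is invariant under translation by
$$
\mathcal{N}=\Big\{(c_1\vec1,\cdots,c_D\vec1):\sum_jc_j=0\Big\},
$$
and its Hessian is always singular. Such translations do not change the $\hat f_j$. The question is whether $L$ has other flat or nearly flat directions.

\section{Asymptotic theory}

Let $\|\cdot\|$ be the norm of $L^2[0,1]$ and let $q$ be the density of $Z(0)$. An additive function is $F(x)=\sum_jg_j(x_j)$ with Borel $g_j\in L^2[0,1]$, extended by zero outside $\cX$. It is an additive spline if each $g_j$ has the form $\vec B'\vec b_j$. Put
$$
\|F\|_q^2=\int_{\cX}F^2q,\qquad\|F\|_T^2=\frac1T\int_0^TF(Z(t))^2dt,\qquad\|F\|_n^2=\frac1n\sum_{i=1}^nF(x_i)^2,
$$
and use the same subscripts for inner products. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they do not depend on $T$, $n$, $K$ or the sample path.

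\subsection{Absence of concurvity}

The time spent near a level is exceptionally large where a coordinate turns back. We remove such times by a weight. Let $\psi:\mathbb{R}^D\to[0,1]$ be Lipschitz and vanish outside $\{v:\kappa\le|v_l|\le1/\kappa\mbox{ for all }l\}$, for some $\kappa\in(0,1)$. Define
$$
\chi(t)=\psi(\dot Z(t))1\{Z(t)\in\cX\},\qquad\Gamma_{jk}(f,g)=\frac1T\int_0^T\chi(t)f(Z_j(t))g(Z_k(t))\,dt,
$$
and let $\bar\Gamma_{jk}(f,g)=E[\chi(0)f(Z_j(0))g(Z_k(0))]$ be the corresponding deterministic form.

\begin{proposition}\label{cross}
Suppose (\ref{spec}) and fix $\psi$. With probability at least $1-CT^{-c}$, for all $f,g\in L^2[0,1]$ and all $j\ne k$,
$$
|\Gamma_{jk}(f,g)-\bar\Gamma_{jk}(f,g)|\le CT^{-c}\|f\|\|g\|,\qquad\Gamma_{jj}(f,f)\ge\bar\Gamma_{jj}(f,f)-CT^{-c}\|f\|^2 .
$$
\end{proposition}

No smoothness is asked of $f$ and $g$, and they may be chosen after seeing the curve. The main theorem follows from this.

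\begin{theorem}\label{main}
Suppose (\ref{spec}) and fix $\eta\in(0,1)$. For each $T\ge1$ there is an event $\Omega_T$, determined by $Z$, with $P(\Omega_T)\ge1-CT^{-c}$, on which
\begin{equation}\label{lawT}
\|F\|_T^2\ge(1-\eta)\|F\|_q^2\quad\mbox{for every additive function }F.
\end{equation}
On the same event, for all $n$ and $K$ with $KT^2\le n$,
\begin{equation}\label{lawn}
\|F\|_n^2\ge(1-\eta)\|F\|_q^2\quad\mbox{for every additive spline }F.
\end{equation}
Moreover, almost surely (\ref{lawT}) holds for all sufficiently large $T$.
\end{theorem}

If $F=c_*+\sum_jg_j$ with $\int_0^1g_j=0$, then
\begin{equation}\label{orth}
c_*^2+\sum_j\|g_j\|^2=\int_{\cX}F^2\le C\|F\|_q^2 .
\end{equation}
Thus the values of $F$ on a curve of finite length determine all its components, and do so stably. For a given $T$ the exceptional event cannot be removed, since the path may be monotone or miss $\cX$.

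\subsection{Minimizer of $L(\vec b)$ and rate of convergence}

\begin{theorem}\label{rate}
Let $\Omega_T$ be the event of Theorem \ref{main} with $\eta=1/2$, and let $KT^2\le n$. The following hold almost surely on $\Omega_T$.
\begin{enumerate}
\item[(a)] The Hessian of $L$ has null space $\mathcal{N}$, and its other eigenvalues are at least $cn/K$. In particular the $\hat f_j$ are unique.
\item[(b)] Let $f_j\in C^\beta$ with $0<\beta\le p+1$, $K\asymp n^{1/(2\beta+1)}$ and $\lambda_j=O(K^{2\min(\beta,m)})$. Then
$$
E\Big[\sum_{j=1}^D\|\hat f_j-f_j\|^2\,\Big|\,Z\Big]\le Cn^{-2\beta/(2\beta+1)} .
$$
\item[(c)] Let $a>4$. There is $\rho<1$, depending on $T$ and the path but not on $n$, $K$, the $\lambda_j$, $\vec y$ or $\vec b^{(0)}$, such that
$L(\vec b^{(\ell)})-\min L\le\rho^\ell\{L(\vec b^{(0)})-\min L\}$ for all $\ell$.
\end{enumerate}
\end{theorem}

Part (b) is the rate of Stone (1985), with no logarithmic loss, although $T$ may stay fixed as $n\to\infty$.

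\subsection{Asymptotic distribution of the penalized spline estimator}

Let $q_j(x_j)$ be the integral of $q$ over the other coordinates of $\cX$, and let $G_j=\int_0^1\vec B\vec B'q_j$. We estimate $\int f_j\,d\nu_j$, where $\nu_j$ is a nonrandom signed measure on $[0,1]$ which may depend on $n$ and has total variation $O(1)$. Put
$$
u_j(x)=\vec B(x)'G_j^{-1}\int\vec B\,d\nu_j,\qquad V_j=\int_0^1u_j^2q_j .
$$
For the point mass at $x$ we have $V_j=\vec B(x)'G_j^{-1}\vec B(x)\asymp K$, and $\sigma^2V_j/n$ is the usual univariate variance.

\begin{theorem}\label{clt}
Suppose (\ref{spec}) and $f_j\in C^\beta$ with $\beta\le p+1$. Let $n\to\infty$ and $T\to\infty$, with $KT^2\le n$ and $nK^{-2\beta}\to0$. Assume for each $j$ that $V_j\to\infty$, $\lambda_j=o(n/K)$ and $\lambda_j=O(K^{2\min(\beta,m)-1})$. Then
\begin{equation}\label{expand}
\int(\hat f_j-f_j)\,d\nu_j=\frac1n\sum_{i:x_i\in\cX}u_j(x_{ij})\varepsilon_i+o_P\big(\sqrt{V_j/n}\big),
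\end{equation}
and
$$
\Big(\sqrt{\frac{n}{\sigma^2V_j}}\int(\hat f_j-f_j)\,d\nu_j\Big)_{j=1}^D\xrightarrow{d}N_D(\vec0,I_D).
$$
The oracle estimator, which fits $f_j$ to the same observations with the other components known, also satisfies (\ref{expand}).
\end{theorem}

There is no lower bound on the speed at which $T$ grows. For $\beta=p+1$ and $T\le n^{1/4}$, the tuning conditions include those in Theorem 2 of Yoshida and Naito (2011), namely $K\asymp n^\gamma$ with $1/3<\gamma<1/2$ and $\lambda_j=o(\sqrt{n/K})$. These choices undersmooth. As in Horowitz et al. (2006), smoothing once more recovers the optimal pointwise rate. Let $W$ be a continuous kernel with compact support and integral 1, and put $W_h=h^{-1}W(\cdot/h)$.

\begin{corollary}\label{ci}
Under the conditions of Theorem \ref{clt}, fix $x\in(0,1)$ and let $z_*$ be the upper $\alpha_0/2$ point of $N(0,1)$. Then $\hat f_j(x)\pm z_*\sigma\{\vec B(x)'(X_j'X_j)^{-1}\vec B(x)\}^{1/2}$ covers $f_j(x)$ with probability tending to $1-\alpha_0$. Further, for $h=n^{-1/(2\beta+1)}$,
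\begin{equation}\label{kernel}
\int W_h(z-x)(\hat f_j-f_j)(z)\,dz=\frac1{nq_j(x)}\sum_{i:x_i\in\cX}W_h(x_{ij}-x)\varepsilon_i+o_P\big((nh)^{-1/2}\big).
\end{equation}
\end{corollary}

With a kernel of order $\beta$, (\ref{kernel}) gives an estimator of $f_j(x)$ with error $O_P(n^{-\beta/(2\beta+1)})$.

\section{Two examples}

In this section the errors are normal. The first example shows that $T\to\infty$ is necessary for the oracle property, whatever estimator is used.

\begin{proposition}\label{fixedT}
Fix $T$ and a $C^1$ curve $Z$. Let $t_0\in(0,T)$ be such that $Z(t_0)$ is interior to $\cX$ and $Z_2(t_0)$ is a regular value of $Z_2$ on $[0,T]$. Put $x=Z_1(t_0)$ and $h=n^{-1/(2\beta+1)}$, and let $W\ge0$, $W(0)>0$ and $c_1>0$. Then no estimator $\hat\theta$ satisfies
$$
\hat\theta-\int W_h(z-x)f_1(z)\,dz=\frac{c_1}n\sum_{i:x_i\in\cX}W_h(x_{i1}-x)\varepsilon_i+o_P\big((nh)^{-1/2}\big)
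$$
for all sequences of $|\mu|\le1$ and $f_j\in C^\beta$.
\end{proposition}

For our Gaussian paths, Sard's theorem shows that $Z_2(t_0)$ is a regular value for almost every $t_0$. The second example shows that stationarity, ergodicity and a positive stationary density do not suffice for Theorem \ref{rate}(b). It consists of two cyclic covariates with incommensurable periods.

\begin{proposition}\label{torus}
Let $Z(t)=(t+\phi_1,\vartheta t+\phi_2)$ modulo 1, where $\vartheta>1$ is irrational and $(\phi_1,\phi_2)$ is uniform on $[0,1]^2$. Given $Z$, the minimax risk for $f_1$ in squared $L^2$ loss over $f_1,f_2\in C^\beta$ is at least $c(nT^2)^{-2\beta/(2\beta+2)}$ for all $T\ge1$.
\end{proposition}

\section{Discussion}

Each increasing arc of a planar curve is the graph of an increasing map. Proposition \ref{cross} says that these maps expand sets. Write $|U|$ for Lebesgue measure.

\begin{corollary}\label{expander}
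Let $D=2$ and suppose (\ref{spec}). With probability at least $1-CT^{-c}$, the curve $Z([0,T])$ contains the graphs of at most $T(\log T)^C$ increasing bi-Lipschitz maps $\Phi$ between subintervals of $[0,1]$ such that
$$
\Big|\bigcup_\Phi\Phi(U\cap{\rm dom}\,\Phi)\Big|\ge\frac32|U|\quad\mbox{for every Borel }U\subset[0,1]\mbox{ with }|U|\le\frac12 .
$$
\end{corollary}

Cut both axes into $M$ equal intervals, and join two of them when some $\Phi$ sends a point of the first into the second. The edges of each $\Phi$ split into a bounded number of order preserving matchings. One sample path therefore gives monotone expanders of bounded degree for every $M$. The existence of such graphs is the theorem of Bourgain and Yehudayoff (2013). We are not aware of an earlier random construction.

The proof of Proposition \ref{cross} uses the trace method of F\"uredi and Koml\'os (1981). For general sparse matrices with independent entries, a term growing with the logarithm of the dimension is unavoidable (Bandeira and van Handel (2016)). The idea that it disappears for bounded entries when small subgraphs are sparse comes from Bilu and Linial (2006). The step specific to curves is to prove this sparsity at all scales, by iterating the incidence bound of Lemma \ref{incid}.

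We have not treated non-Gaussian or nondifferentiable trajectories. Analytic paths, such as those with a squared exponential covariance, violate the lower bound in (\ref{spec}), and we do not know whether Theorem \ref{main} holds for them. The exponent $c$ has not been optimized.

\section*{Appendix}

We may assume that $T$ is large, since otherwise the probability bounds hold by enlarging $C$. The symbol $\Lambda$ denotes a quantity bounded by a fixed power of $\log T$, and may change from line to line. A dyadic number is a power of $1/2$, and a $\delta$-cell is an interval $[i\delta,(i+1)\delta)$ with $i\in\mathbb{Z}$. We fix $j\ne k$ and write $\Gamma=\Gamma_{jk}$. Put
$$
H=(A-1)/2>1,\qquad R=\lceil4H+10\rceil,
$$
and let $\delta_0$ be the largest dyadic number not exceeding $T^{-1/20}$.

Fix $0<\alpha<\min\{1,(a-3)/2\}$, with $\alpha>1/2$ if $a>4$. Let $\Omega^0$ be the event that, on $[-1,T+1]$,
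$$
|\dot Z(t)|\le\log T\quad\mbox{and}\quad|\dot Z(t)-\dot Z(s)|\le|t-s|^\alpha\log T\quad(|t-s|\le1).
$$
By (\ref{spec}) and the theorems of Kolmogorov and Fernique, the $\alpha$-H\"older norm of $\dot Z$ on an interval of length 2 has a Gaussian tail. Hence $P(\Omega^0)\ge1-C/T$.

Call $t\in[0,T]$ {\it regular} if $\kappa/4\le|\dot Z_l(t)|\le3/\kappa$ for all $l$. Every $t$ with $\chi(t)>0$ is regular. Define $\tau$ by $(2\tau)^\alpha\log T=\kappa/8$. On $\Omega^0$,
\begin{equation}\label{mono}
\kappa/8\le|\dot Z_l|\le4/\kappa\ \mbox{ for all $l$, within distance $2\tau$ of a regular time.}
\end{equation}
Divide $[0,T]$ into $d=\lceil T/\tau\rceil\le T\Lambda$ equal intervals, called {\it arcs}. On an arc containing a regular time all coordinates are monotone, so the times with $Z(t)\in\cX$ form an interval. In particular, on $\Omega^0$, all the forms $\Gamma_{jk}$ and $\Gamma_{jj}$ are bounded on $L^2[0,1]$. We need six lemmas.

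\begin{lemma}\label{split}
There is a smooth centered stationary Gaussian process $\xi^*$ in $\mathbb{R}^D$, with independent nondegenerate coordinates, whose restrictions to sets at mutual distance at least 1 are independent, and which has the following property. For each $w\in(0,1]$, $Z$ has the law of $Y+\xi$, where $\xi(t)=w^H\xi^*(t/w)$ and $Y$ is a $C^1$ Gaussian process independent of $\xi$.
\end{lemma}

\pf{Lemma \ref{split}}Let $\xi^*$ be the convolution of $D$-dimensional white noise with a nonzero smooth function supported in $[0,1]$. After multiplication by a small constant, its spectral density is at most $c_0(1+|\omega|)^{-A}I_D$. That of $\xi$ is then at most $c_0w^A(1+w|\omega|)^{-A}I_D\le S(\omega)$. Take for $Y$ a process with the mean of $Z$ and the remaining spectral density. $\Box$

\begin{lemma}\label{incid}
There is an event $\Omega^1\subset\Omega^0$ with $P(\Omega^1)\ge1-C/T$ on which the following holds. Let $s\le1/T$ be dyadic, let $s_*=s^R$, and let $U\subset s_*\mathbb{Z}\cap[-2,3]$ have $v$ points, $1\le v\le1/s$. Then there are no $6v$ times in $[0,T]$, at mutual distance at least $s$, at which both $Z_j$ and $Z_k$ are within $3s_*$ of $U$.
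\end{lemma}

\pf{Lemma \ref{incid}}Suppose that such times exist and $\Omega^0$ holds. Round them down to multiples of $ss_*$. They remain $s/2$ apart, and both coordinates remain within $4s_*$ of $U$. For given times $s/2$ apart, Lemma \ref{split} with $w=s/2$ shows that the $12v$ values of $Z_j$ and $Z_k$ have a joint density bounded by $(Cs^{-2H})^{6v}$. Summing over $U$ and the rounded times, and using $T,v\le1/s$, we bound the probability by
$$
\Big(\frac6{s_*}\Big)^v\Big\{\frac{2T}{ss_*}\,Cs^{-2H}(8vs_*)^2\Big\}^{6v}
\le\Big(\frac6{s_*}\Big)^v\big(Cs_*s^{-2H-4}\big)^{6v}\le\Big(\frac6{s_*}\Big)^vs_*^{3v}\le s_*^v .
$$
The second inequality uses $s_*^{1/2}\le s^{2H+5}$. Now sum over $v$ and $s$. $\Box$

\medskip
A closed walk in a multigraph is called {\it double} if every edge that it uses is used at least twice.

\begin{lemma}\label{walk}
Consider a bipartite multigraph with degrees at most $\Delta$, where $\Delta\ge3$. The number of double walks of length $2N$ from a given vertex is at most $(4\Delta N^2)^N$. If every set of $v\le N+1$ vertices spans at most $\gamma v$ edges, where $\gamma\ge1$, then it is at most $(C\Delta\gamma^2\log^2\Delta)^N$.
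\end{lemma}

\pf{Lemma \ref{walk}}A double walk uses at most $N$ edges and $N+1$ vertices. There are at most $4^N$ ways to specify the steps which use a new edge. Each has at most $\Delta$ choices, and each other step has at most $N$. This gives the first bound.

For the second, put $\theta=4\gamma\log\Delta$. Let $U_0$ be the vertex set of the walk. Let $U_{i+1}$ consist of the vertices of $U_i$ joined to $U_i$ by more than $\theta$ edges of the multigraph. Then $\theta\,\#U_{i+1}\le2\gamma\,\#U_i$, and so
$$
\sum_{i\ge1}\#U_i\le(N+1)/\log\Delta .
$$
The level of a vertex is the largest $i$ for which it lies in $U_i$. Each step goes up, goes down or is flat. Reversing a walk preserves the levels. At the cost of a factor 2, we therefore count only walks with no more down steps than up steps.

Call a step costly if it goes down or reaches a vertex for the first time. Down steps make up at most half of the steps that are not flat. A flat step to a new vertex is the first use of an edge which is used again, so these make up at most half of the flat steps. At most $\#U_1$ up steps reach a new vertex. Hence there are at most $N+(N+1)/\log\Delta$ costly steps.

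To encode a walk, first record which steps are costly, in at most $4^N$ ways. Next record the levels of the vertices in the order of their first visits. These sum to at most $N+1$, which leaves at most $4^{N+1}$ possibilities. A costly step has at most $\Delta$ choices. Any other step, from a vertex of level $i$, goes to an already visited vertex of $U_i$. The list of such edges is known from the code and the earlier steps, and it has at most $\theta$ members. The total is at most $2\cdot4^{2N+1}\Delta^Ne^{N+1}\theta^{2N}$. $\Box$

\begin{lemma}\label{near}
Let $\delta\le\delta_0$ be dyadic. On $\Omega^1$, outside an event of probability at most $C\delta$,
$$
|\Gamma(f,g)|\le\Lambda(T^{-1/2}+\delta^{1/2})\|f\|\|g\|
$$
for all $f$ and $g$ which are constant on $\delta^2$-cells and such that $f$ has integral zero on each $\delta$-cell. Here $C$ and $\Lambda$ do not depend on $\delta$.
\end{lemma}

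\pf{Lemma \ref{near}}Put $w=\delta^{1/(2H)}\le\tau$ and $N=\lceil\log(1/\delta)\rceil$. The claim concerns only the law of $Z$, so we may take $Z=Y+\xi$ as in Lemma \ref{split}.

{\it Step 1: a graph determined by $Y$.} Divide $[0,T]$ into windows $J$ of length $w$, the last possibly shorter, with left endpoints $t_J$. Let $\mathcal{E}_J$ be the event that $|\xi|\le w$ and $|\dot\xi|\le\kappa/4$ on $J$, and put $\mathcal{E}=\bigcap_J\mathcal{E}_J$. By scaling, $P(\mathcal{E}_J^c)\le C\exp(-cw^{2-2H})$. Since $H>1$ and $T\le\delta^{-20}$, the probability $P(\mathcal{E}^c)$ decays faster than any power of $\delta$.

Call $J$ active if $\kappa/2\le|\dot Y_l|\le2/\kappa$ on $J$ for all $l$, and $Y_j(t_J),Y_k(t_J)\in[-1,2]$. Form a bipartite multigraph whose vertices are the $w$-cells meeting $[-1,2]$ on axis $j$ and on axis $k$. Each active $J$ is an edge joining the cell of $Y_j(t_J)$ to the cell of $Y_k(t_J)$.

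Suppose that $\Omega^1\cap\mathcal{E}$ holds. Then $\chi$ vanishes on inactive windows. For active $J$, the time $t_J$ is regular, and $Z_j(t_J)$ and $Z_k(t_J)$ are within $2w$ of the centers of the two cells. By (\ref{mono}),
\begin{equation}\label{perarc}
\mbox{each arc contains $t_J$ for at most $C$ of the edges $J$ at a given vertex.}
\end{equation}
Thus the degrees are at most $\Delta=Cd$.

{\it Step 2: small subgraphs are sparse.} We show that there is a constant $\gamma$ such that, on $\Omega^1\cap\mathcal{E}$ and if $N>(\log T)^3$, every set of $v\le N+1$ vertices spans at most $\gamma v$ edges.

Suppose not. Deleting vertices of degree at most $\gamma$ one at a time leaves a nonempty subgraph with at most $N+1$ vertices and all degrees greater than $\gamma$. Regard the centers of its cells as points of one line, and let $v(s)$ be the number of $s$-cells containing such a point. Take a dyadic $s\le1/\{T(N+1)\}$ with $s^R\ge w$.

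Choose one vertex for each of these $v(s)$ cells. By (\ref{perarc}), the times $t_J$ of its edges in the subgraph lie in at least $c\gamma$ different $s$-cells of the time axis. During one such time cell $Z$ moves by at most $Cs$, by (\ref{mono}). Each time cell therefore arises from at most $C$ of the chosen vertices. Keeping every second time cell, we obtain at least $c_2\gamma v(s)$ times at mutual distance at least $s$, where $c_2>0$ does not depend on $\gamma$.

At each of these times, $Z_j$ and $Z_k$ are within $3s^R$ of the set of left endpoints of the $v(s^R)$ occupied $s^R$-cells. Lemma \ref{incid} gives $c_2\gamma v(s)<6v(s^R)$. With $\gamma=\max(1,6R^2/c_2)$ this reads
\begin{equation}\label{grow}
v(s^R)\ge R^2v(s).
\end{equation}
Let $s_0$ be the largest dyadic number not exceeding $1/\{T(N+1)\}$, and put $s_{i+1}=s_i^R$. Let $r$ be the least integer with $R^{2r}>N+1$. Since $\log T<N^{1/3}$,
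$$
\log(1/s_r)\le R\sqrt{N+1}\,\log\{2T(N+1)\}\le CN^{5/6}\le\log(1/w)
$$
for large $T$. So (\ref{grow}) applies to $s_0,\cdots,s_{r-1}$ and gives $v(s_r)>N+1$, a contradiction.

Let $\mathcal{Y}$ be the event that the degrees are at most $\Delta$ and, if $N>(\log T)^3$, that this sparsity holds. It is determined by $Y$ and contains $\Omega^1\cap\mathcal{E}$. From now on we condition on a path $Y$ in $\mathcal{Y}$. Use the first bound of Lemma \ref{walk} if $N\le(\log T)^3$ and the second otherwise. In both cases, at most $(T\Lambda)^N$ double walks of length $2N$ start at any vertex.

{\it Step 3: fluctuations.} For active $J$, and $f,g$ constant on $\delta^2$-cells, put
$$
M_J(f,g)=1_{\mathcal{E}_J}\int_J\chi(t)f(Z_j(t))g(Z_k(t))\,dt .
$$
On $\Omega^1\cap\mathcal{E}$ we have $T\Gamma=\sum_JM_J$. On $\mathcal{E}_J$ the speeds are at least $\kappa/4$, so $M_J$ has norm at most $4/\kappa$. Given $Y$, the $M_J$ of even numbered windows are independent, and so are those of odd numbered windows. We treat the two classes separately.

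If $J$ joins the cells $u$ and $u'$, then $M_J(f,g)=M_J(f_u,g_{u'})$, where $f_u$ is the restriction of $f$ to the $\delta^2$-cells within distance $Cw$ of $u$. Also $\sum_u\|f_u\|^2\le C\|f\|^2$. Let $\vec M$ be the block matrix whose $(u,u')$ block represents, on these restrictions, the sum of $M_J-E[M_J|Y]$ over the edges of the class which join $u$ and $u'$. The sum of $M_J-E[M_J|Y]$ over the whole class then has norm at most $C\|\vec M\|_{\rm op}$.

Expand ${\rm tr}(\vec M\vec M')^N$ as a sum over closed walks of length $2N$. A walk which uses some edge exactly once has conditional expectation zero. Any other contributes at most $\delta^{-2}C^{2N}$, because the blocks have dimension at most $\delta^{-2}$. There are at most $C/\delta$ vertices, so
$$
E\big[\|\vec M\|_{\rm op}^{2N}\,\big|\,Y\big]\le C\delta^{-3}(T\Lambda)^N .
$$
By Markov's inequality, $\|\vec M\|_{\rm op}^2\le e^4T\Lambda$ except with conditional probability $C\delta$.

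{\it Step 4: conditional means.} Extend $f$ and $g$ by zero. Since $\|f\|_\infty\|g\|_\infty\le\delta^{-2}\|f\|\|g\|$, dropping the factors $1_{\mathcal{E}_J}$ changes $\sum_JE[M_J(f,g)|Y]$ by at most $C\delta\|f\|\|g\|$. By stationarity, $\xi_j(t)$ is independent of $(\dot\xi(t),(\xi_l(t))_{l\ne j})$. The factor $1\{Z_j(t)\in[0,1]\}$ of $\chi$ is absorbed in $f$. With $\varphi$ the normal density of a coordinate of $\xi(t)$, it follows that
$$
\big|E[\chi(t)f(Z_j(t))g(Z_k(t))\,|\,Y]\big|\le|f*\varphi|(Y_j(t))\cdot(|g|*\varphi)(Y_k(t)).
$$
The primitive of $f$ vanishes at the multiples of $\delta$, so its $L^2$ norm is at most $\delta\|f\|$. Hence
$$
\|f*\varphi\|_{L^2(\mathbb{R})}\le C\delta w^{-H}\|f\|=C\delta^{1/2}\|f\| .
$$
By the degree bound, the integral of $G(Y_j(t))^2$ over the active windows is at most $C\Delta\int G^2$ for any $G$, and likewise for $Y_k$. The Cauchy--Schwarz inequality now gives $|\sum_JE[M_J(f,g)|Y]|\le T\Lambda\delta^{1/2}\|f\|\|g\|$. Add the bound of Step 3 and divide by $T$. $\Box$

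\begin{lemma}\label{far}
Let $\delta^{1/2}$ be dyadic. If $f$ has integral zero on each $\delta$-cell and $g$ is constant on $\delta^{1/2}$-cells, then $|\Gamma(f,g)|\le\Lambda(\delta^\alpha+\delta^{1/4})\|f\|\|g\|$ on $\Omega^0$.
\end{lemma}

\pf{Lemma \ref{far}}Take an arc on which $\chi$ is not identically zero, and substitute $x=Z_j(t)$. Its contribution to $T\Gamma(f,g)$ is $\int_If(x)g(\Phi(x))\varrho(x)\,dx$. Here $I$ is an interval, $c\le|\Phi'|\le C$, and $\varrho=\psi(\dot Z)/|\dot Z_j|$ is bounded and $\alpha$-H\"older with constant $C\log T$.

The preimage under $\Phi$ of a $\delta^{1/2}$-cell is an interval. It consists of whole $\delta$-cells and a remainder of length at most $2\delta$. On a whole cell $g\circ\Phi$ is constant, so we may subtract a constant from $\varrho$. These cells contribute at most $C\delta^\alpha\log T\,\|f\|\|g\|$ in total. The integral of $(g\circ\Phi)^2$ over all the remainders is at most $2\delta^{1/2}\|g\|^2$, so they contribute at most $C\delta^{1/4}\|f\|\|g\|$. Sum over the $d\le T\Lambda$ arcs. $\Box$

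\begin{lemma}\label{var}
If $G$ is measurable and $|G|\le1$, then $T^{-1}\int_0^TG(Z(t),\dot Z(t))\,dt$ has variance at most $CT^{-1/2}$.
\end{lemma}

\pf{Lemma \ref{var}}By (\ref{spec}), $(Z(0),\dot Z(0))$ is nondegenerate. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation (Kolmogorov and Rozanov (1960)). At lag $t$, this is at most a constant times the norm of the autocovariance matrix of $(Z,\dot Z)$. That matrix is square integrable in $t$ by (\ref{spec}) and Plancherel's theorem. The Cauchy--Schwarz inequality completes the proof. $\Box$

\medskip
The results of Sections 3--5 can now be proved.

\pf{Proposition \ref{cross}}Put $\delta_r=\delta_{r-1}^2$ for $r\ge1$. Let $\Pi_r$ average a function over the $\delta_r$-cells, with $\Pi_{-1}=0$, and write $f^r=(\Pi_r-\Pi_{r-1})f$. The $f^r$ are orthogonal and sum to $f$. On $\Omega^0$ the form $\Gamma$ is bounded, and so
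\begin{eqnarray*}
\Gamma(f,g)&=&\Gamma(f^0,g^0)+\sum_{r\ge1}\{\Gamma(f^r,g^r+g^{r-1})+\Gamma(f^{r-1},g^r)\}\\
&&+\sum_{r\ge2}\{\Gamma(f^r,\Pi_{r-2}g)+\Gamma(\Pi_{r-2}f,g^r)\}.
\end{eqnarray*}
Apply Lemma \ref{near} with $\delta=\delta_{r-1}$ for all $r\ge1$, and also with $j$ and $k$ exchanged. The exceptional probabilities sum to at most $C\delta_0$. By orthogonality and the Cauchy--Schwarz inequality, the first series is at most $\Lambda(T^{-1/2}+\delta_0^{1/2})\|f\|\|g\|$ in absolute value. By Lemma \ref{far}, the second is at most $\Lambda\sum_{r\ge1}(\delta_r^\alpha+\delta_r^{1/4})\|f\|\|g\|$. Both bounds are at most $CT^{-c}\|f\|\|g\|$.

By Lemma \ref{var}, the matrix of $\Gamma-\bar\Gamma_{jk}$ in the orthonormal basis formed from the $\delta_0$-cells has expected squared Frobenius norm at most $C\delta_0^{-4}T^{-1/2}\le CT^{-3/10}$. So its norm is at most $T^{-1/10}$, except with probability $CT^{-1/10}$. Finally, $\bar\Gamma_{jk}$ has a smooth kernel on $[0,1]^2$, whence $|\bar\Gamma_{jk}(f,g)-\bar\Gamma_{jk}(f^0,g^0)|\le C\delta_0\|f\|\|g\|$. This proves the first inequality.

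For the second, a change of variables gives $\Gamma_{jj}(f,f)=\int_0^1f^2\pi$, where
$$
\pi(x)=\frac1T\sum_{t\in[0,T]:\,Z_j(t)=x,\ \chi(t)>0}\frac{\chi(t)}{|\dot Z_j(t)|}.
$$
Also $\bar\Gamma_{jj}(f,f)=\int_0^1f^2\bar\pi$ with $\bar\pi$ smooth. Define $\pi^-$ like $\pi$, but keep only those $t\in[1,T-1]$ at which each $Z_l$, $l\ne j$, is at least $32\delta_0/\kappa^2$ away from 0 and 1.

Let $x$ and $z$ lie in the same $\delta_0$-cell $I\subset[0,1]$. By (\ref{mono}), there are at most $d$ crossings counted in $\pi^-(z)$. Each is within time $8\delta_0/\kappa$ of a crossing of the level $x$ inside $\cX$, and this matching is injective. The matched terms differ by at most $C\delta_0^\alpha\log T$. Averaging over $z$ gives
$$
\pi(x)\ge\delta_0^{-1}\int_I\pi^--\Lambda\delta_0^\alpha .
$$
The average on the right has mean $\bar\pi(x)+O(\delta_0)$. By Lemma \ref{var}, its variance is at most $C\delta_0^{-2}T^{-1/2}$. Chebyshev's inequality and a sum over the $\delta_0^{-1}$ cells give $\pi\ge\bar\pi-CT^{-c}$ almost everywhere, with the required probability. $\Box$

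\pf{Theorem \ref{main}}Given $Z(0)=x$, the vector $\dot Z(0)$ is nondegenerate normal with mean affine in $x$. Hence we can choose $\psi$ with $E[\psi(\dot Z(0))|Z(0)=x]\ge1-\eta/2$ on $\cX$. Let $\Omega_T$ be the intersection of $\Omega^0$ with the event of Proposition \ref{cross}. Write $F=\sum_jg_j$ with $\int g_j=0$ for $j\ge2$, so that $\sum_j\|g_j\|^2\le C\|F\|_q^2$. Then
\begin{equation}\label{weighted}
\frac1T\int_0^T\chi(t)F(Z(t))^2dt=\sum_{j,k}\Gamma_{jk}(g_j,g_k)\ge(1-\eta/2-CT^{-c})\|F\|_q^2 .
\end{equation}
Since $\chi\le1$, this gives (\ref{lawT}).

Now let $F$ be a spline. We use the inverse inequalities $\|g_j'\|\le CK\|g_j\|$ and $\|g_j\|_\infty^2\le CK\|g_j\|^2$. Take an arc on which $\chi$ is not identically zero. By (\ref{mono}), the function $F(Z(t))^2$, set to zero off this arc, has integral at most $C\|F\|_q^2$ and total variation at most $CK\|F\|_q^2$. The factor $\psi(\dot Z(t))$ changes by at most $C(T/n)^\alpha\log T$ between sampling times. Summing over arcs, we see that $n^{-1}\sum_i\chi(t_i)F(x_i)^2$ differs from the left side of (\ref{weighted}) by at most
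$$
\Lambda\{KT/n+(T/n)^\alpha\}\|F\|_q^2\le\Lambda T^{-\alpha}\|F\|_q^2 .
$$
This gives (\ref{lawn}). For the last assertion, apply (\ref{lawT}) with $\eta/2$ along $T=(1+\eta/2)^r$, and use the Borel--Cantelli lemma and the monotonicity of $T\|F\|_T^2$ in $T$. $\Box$

\pf{Theorem \ref{rate}}Define
$$
\cA\vec b=\Big(\sum_jX_j\vec b_j,\ \sqrt{\lambda_1}\Delta_m\vec b_1,\ \cdots,\ \sqrt{\lambda_D}\Delta_m\vec b_D\Big),
$$
so that $L(\vec b)=|(\vec y,\vec0)-\cA\vec b|^2$. If $F$ is the additive spline with coefficients $\vec b$, then (\ref{lawn}) gives $|\cA\vec b|^2\ge n\|F\|_q^2/2$. Part (a) follows from this, (\ref{orth}) and the stability relation $\|\vec B'\vec b_j\|^2\asymp|\vec b_j|^2/K$ (de Boor (2001)).

For (b), extend $f_j$ to the line and apply a translation invariant quasi-interpolant. The resulting spline has uniform error $O(K^{-\beta})$. The $m$th differences of its coefficients are $O(K^{-\min(\beta,m)})$, as are those of $f_j$ at step $1/K$. Collect these coefficients in $\vec b^*$, adding $\mu$ to the first component. Then
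\begin{equation}\label{resid}
(\vec y,\vec0)-\cA\vec b^*=(\vec\varepsilon+\vec r,\tilde{\vec r}),\qquad|\vec r|^2\le CnK^{-2\beta},\qquad|\tilde{\vec r}|^2\le C\max_j\lambda_jK^{1-2\min(\beta,m)} .
\end{equation}
The vector $\cA(\hat{\vec b}-\vec b^*)$ is the projection of (\ref{resid}) on the range of $\cA$, whose dimension is at most $D(K+p)$. Its conditional mean square is therefore at most $CK$. Now (\ref{lawn}) and (\ref{orth}) give (b).

For (c), suppose that $\dot Z_j$ and $\dot Z_k$ have a common zero in $[0,T]$, with $j\ne k$. On $\Omega^0$, both are then at most $s^\alpha\log T$ in absolute value at some multiple of $s$. This has probability at most $CTs^{2\alpha-1}\log^2T$, which tends to 0 with $s$. So almost surely $[0,T]$ splits into finitely many intervals, on each of which all coordinates except at most one have speed bounded away from zero. In the rest of the proof $C$ may depend on $T$ and the path.

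Write a spline $F$ as $\sum_jg_j$ with $\sum_j\|g_j\|^2\le C\|F\|_n^2$. On one of these intervals, a coordinate $k$ with speed bounded below has at most $Cn/K$ observations between adjacent knots. The interval thus contributes at most $C\|g_k\|^2$ to $\|g_k\|_n^2$. The remaining component equals $F$ minus the others. Hence $\sum_j\|g_j\|_n^2\le C\|F\|_n^2$.

Let $P_j$ be the projection on the image under $\cA$ of the $j$th block. Constants do not affect the penalties, so every $e$ in the range of $\cA$ is a sum $\sum_jz_j$ with $z_j=P_jz_j$ and $\sum_j|z_j|^2\le C|e|^2$. One stage of backfitting sends the error $e_0=\cA(\vec b^{(\ell)}-\hat{\vec b})$ to $e_D$, where $e_j=(I-P_j)e_{j-1}$. Put $\zeta=|e_0|^2-|e_D|^2=\sum_j|P_je_{j-1}|^2$. Then $|P_je_0|\le\sum_{k\le j}|P_ke_{k-1}|\le\sqrt{D\zeta}$, and
$$
|e_0|^2=\sum_j\langle P_je_0,z_j\rangle\le C\sqrt\zeta\,|e_0| .
$$
So $|e_D|^2\le\rho|e_0|^2$ with $\rho<1$. Since $|e_0|^2=L(\vec b^{(\ell)})-\min L$, this is (c). $\Box$

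\pf{Theorem \ref{clt}}Regard $u=u_j$ as an additive spline, and put $V=V_j=\|u\|_q^2\le CK$. For a spline $F=c_*+\sum_kg_k$ with $\int g_k=0$ and coefficients $\vec b$, put $\theta(\vec b)=\int g_j\,d\nu_j$. By the definition of $u$, we have $\langle u,g\rangle_q=\int g\,d\nu_j$ for every spline $g$ in $x_j$.

For $k\ne j$, consider the conditional mean of $g_k(Z_k(0))$ given $Z_j(0)$ and $Z(0)\in\cX$. It has $C^1$ norm at most $C\|g_k\|$, so it is uniformly within $C\|g_k\|/K$ of a spline. Hence $|\langle u,g_k\rangle_q|\le C(1+\sqrt V/K)\|g_k\|\le C\|g_k\|$. By (\ref{orth}),
\begin{equation}\label{pop}
|\langle u,F\rangle_q-\theta(\vec b)|\le C\|F\|_q=o(\sqrt V)\|F\|_q .
\end{equation}

Choose $\eta_n\to0$ so slowly that (\ref{lawn}) holds with $\eta=\eta_n$ on an event $\Omega$ whose probability tends to 1. On $\Omega$, the form $\mathcal{D}=\langle\cdot,\cdot\rangle_n-(1-\eta_n)\langle\cdot,\cdot\rangle_q$ satisfies $0\le\mathcal{D}(F,F)\le\|F\|_n^2$ for additive splines. By stationarity $E\mathcal{D}(u,u)=\eta_nV$, and $\mathcal{D}(u,u)\ge-V$ always. Thus
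$$
E[1_\Omega\mathcal{D}(u,u)]\le\{\eta_n+P(\Omega^c)\}V=o(V).
$$
The Cauchy--Schwarz inequality for $\mathcal{D}$ gives, uniformly over additive splines,
\begin{equation}\label{emp}
\langle u,F\rangle_n-\langle u,F\rangle_q=o_P(\sqrt V)\|F\|_n,\qquad\|u\|_n^2=V(1+o_P(1)).
\end{equation}

Let $\vec\omega$ be the image under $\cA$ of the coefficients of $u/n$. Its data part has entries $u(x_{ij})/n$. Its penalty part has squared norm at most $C\lambda_jKV/n^2=o(V/n)$. By (\ref{pop}) and (\ref{emp}),
$$
|\theta(\vec b)-\langle\vec\omega,\cA\vec b\rangle|\le o_P(\sqrt{V/n})\,|\cA\vec b|\quad\mbox{for all }\vec b .
$$
On $\Omega$ there is $\vec v$ in the range of $\cA$, determined by $Z$, with $\theta(\vec b)=\langle\vec v,\cA\vec b\rangle$ for all $\vec b$. The last display says that $|\vec v-\vec\omega|=o_P(\sqrt{V/n})$. Now
$$
\theta(\hat{\vec b})-\theta(\vec b^*)=\langle\vec v,(\vec\varepsilon+\vec r,\tilde{\vec r})\rangle,
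$$
where $|\vec r|=o(1)$ and $|\tilde{\vec r}|=O(1)$ by (\ref{resid}). Also $\theta(\vec b^*)=\int f_j\,d\nu_j+O(K^{-\beta})$. Conditioning on $Z$ gives (\ref{expand}). The same argument with the other components omitted applies to the oracle estimator.

The inverse inequality gives $\max_iu_j(x_{ij})^2/(nV_j)\le CK/n\to0$. By (\ref{pop}) and (\ref{emp}), $\langle u_j,u_k\rangle_n=o_P(\sqrt{V_jV_k})$ for $j\ne k$. The Lindeberg theorem, applied conditionally on $Z$, and the Cram\'er--Wold device give the normal limit. $\Box$

\pf{Corollary \ref{ci}}Let $\nu_j$ be the point mass at $x$. Then $n\vec B(x)'(X_j'X_j)^{-1}\vec B(x)$ is the supremum of $\langle u_j,g\rangle_q^2/\|g\|_n^2$ over splines $g$ in $x_j$. By (\ref{emp}) it equals $V_j(1+o_P(1))$, which gives the interval.

Next let $\nu_j$ have density $W_h(\cdot-x)$. Then $u_j$ is the projection of $W_h(\cdot-x)/q_j$ on the splines in $L^2(q_j)$. Since $h\to0$ and $Kh\to\infty$, we have $\|u_j-W_h(\cdot-x)/q_j(x)\|_q=o(h^{-1/2})$ and $V_j\asymp1/h$. As $E\|\cdot\|_n^2=\|\cdot\|_q^2$, (\ref{kernel}) follows from (\ref{expand}). $\Box$

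\pf{Proposition \ref{fixedT}}Let $g(z)=h^\beta g_0((z-Z_2(t_0))/h)$, where $g_0\ge0$ is a small smooth bump with $g_0(0)>0$. Compare the regression functions $0$ and $g(x_2)$. Both have $f_1=0$. Since $Z_2(t_0)$ is a regular value, $\sum_ig(x_{i2})^2\le Cnh^{2\beta+1}=C$, so the two laws of the data are mutually contiguous. If the expansion held under both, subtraction would give
$$
\frac1n\sum_{i:x_i\in\cX}W_h(x_{i1}-x)g(x_{i2})=o((nh)^{-1/2})=o(h^\beta).
$$
But all terms are nonnegative, and those with $|t_i-t_0|\le ch$ already contribute at least $ch^\beta$. Here the constants depend on the curve. $\Box$

\pf{Proposition \ref{torus}}Let $M=\lceil(nT^2)^{1/(2\beta+2)}\rceil$. By Dirichlet's theorem there are positive integers $l\le M$ and $k\le CM$ with $|k-\vartheta l|\le1/M$. For small $c$, the functions
$$
f_1(x)=cM^{-\beta}\cos\{2\pi k(x-\phi_1)\},\qquad f_2(x)=-cM^{-\beta}\cos\{2\pi l(x-\phi_2)\}
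$$
lie in the H\"older ball and have integral zero. Their sum along the curve is at most $CTM^{-\beta-1}\le Cn^{-1/2}$ in absolute value. The Kullback--Leibler divergence from the zero function is thus bounded, while $\|f_1\|^2=c^2M^{-2\beta}/2$. Le Cam's two point bound gives the claim. $\Box$

\pf{Corollary \ref{expander}}Take a nonzero $\psi$ supported in the positive quadrant. The kernel of $\bar\Gamma_{12}$ then lies between two positive constants. Let the $\Phi$ be the maps $Z_2\circ Z_1^{-1}$, restricted to $\cX$, on the arcs where $\chi$ is not identically zero. Let $U'$ be the union of the images of $U$. Since $\Gamma_{12}(1_U,1-1_{U'})=0$ and $\Gamma_{11}(1_U,1_U)=\Gamma_{12}(1_U,1_{U'})$, Proposition \ref{cross} gives
$$
|U|(1-|U'|)\le CT^{-2c},\qquad|U|\le C|U||U'|+CT^{-c}\sqrt{|U||U'|}.
$$
If $|U'|<3|U|/2\le3/4$, the first inequality gives $|U|\le CT^{-2c}$. The second then gives $1\le CT^{-c}$, which is false for large $T$. $\Box$

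\end{document}
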